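# On the Achievable Fraction of the Wu–Vishwanath–Arapostathis Region for Multiple Access Channels with State and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the two-user discrete memoryless multiple access channel (MAC) with perfect feedback and an i.i.d. state known non-causally to both transmitters but not to the receiver. Wu, Vishwanath and Arapostathis stated that a single-letter region $\mathcal R$ is always achievable, and that it is the capacity region for a class of channels $\Gamma$. We show that $\mathcal R$ is not always achievable, even for one of their binary-input examples, and we determine how much of it can be guaranteed. The region $\frac12\mathcal R$ is achievable for every channel. The constant $\frac12$ is best possible within $\Gamma$, even if only one user has a message. The sharp constant is $\frac23$ for the sum rate of deterministic channels. It is also $\frac23$ for the whole region of noiseless adder channels with additive interference over finite abelian groups.

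These results follow from new inner and outer bounds. In the coding scheme, each transmitter tells the other which inputs to use against future states. For adder channels whose output is relabelled by a uniformly random permutation, the bounds meet to within $1+o(1)$ bits per user as the input and output dimensions grow proportionally.

## I. Introduction

Feedback can enlarge the capacity region of a MAC because it lets the transmitters learn about each other's messages [2]. Cover and Leung [3] gave a general achievable region, and Willems [4] proved it optimal when one input is determined by the other input and the output. Ozarow [5] settled the two-user Gaussian case.

For a single user with non-causal state information, the capacity was found by Gel'fand and Pinsker [6], and feedback does not increase it [7]. Hiding the state from the receiver costs nothing on a deterministic channel, or on Costa's Gaussian channel [8]. Cohen and Zamir [9] showed that it can be very costly when the noise is uniform on a difference set.

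Wu, Vishwanath and Arapostathis [1] brought the two subjects together. They showed that known interference leaves Ozarow's region intact. For discrete channels they proposed a region $\mathcal R$ extending those of [3] and [6], together with an analogue of Willems' theorem. Later, Hajizadeh and Hodtani [10] gave an inner bound for correlated states. Bross and Lapidoth [11] found the capacity region of a related model, in which one encoder knows the state and observes the other's inputs. We know of no earlier counterexample to the discrete results of [1].

### A. Our contributions

We ask what fraction of $\mathcal R$ is achievable in the worst case, and find the following.

- Half of $\mathcal R$ is always achievable. No larger fraction holds throughout the class $\Gamma$, where $\mathcal R$ was stated to be the capacity region. Thus Theorems 3.1 and 3.3 of [1] are false.
- For deterministic channels, each pentagon of $\mathcal R$ contains an explicit achievable quadrilateral. This is asymptotically the entire capacity region of randomly relabelled adder channels. The sharp fraction of the sum rate is $\frac23$.
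- The natural repair of the formula, in which the receiver also decodes the common auxiliary variable, is too small. On one family of channels, the sum rates of the repair, the capacity region and $\mathcal R$ are asymptotically in the ratio $3:4:6$.
- On noiseless adder channels over finite abelian groups, known additive interference costs at most one third of the feedback capacity region, and this is sharp.

The sharpness examples use growing alphabets. We do not determine the capacity region of every channel in $\Gamma$, and our results do not affect the Gaussian theorem of [1].

### B. Organization

Section II fixes the model. Section III states the results for general discrete channels, and Section IV treats additive interference. Section V contains the proofs for Section III, and Section VI concludes.

## II. Notations and Preliminaries

### A. Notation

Logarithms are to base 2, and $h$ is the binary entropy function. We write $S_j^n=(S_j,\dots,S_n)$, $S^n=S_1^n$, and $\|f\|_\mu=(\sum_y|f(y)|^\mu)^{1/\mu}$. All alphabets are finite and all rates are non-negative.

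The true law of the state is $P_S$. Several inequalities are proved for an arbitrary law $\tilde P$ of $(S,X_1,X_2)$, whose marginal $\tilde P_S$ may differ from $P_S$. They are then averaged over an auxiliary variable using

$$I(V;S)=\sum_vP(v)\,D(P_{S|V=v}\|P_S).\tag{1}$$

The standard typicality lemmas, the functional representation lemma and the Csiszár sum identity are used as stated in [12].

### B. Models and definitions

The channel $P(y|x_1,x_2,s)$ is memoryless, and the states are i.i.d. with law $P_S$.

**Definition 2.1.** A code of length $n$ has independent uniform messages $W_i\in\{1,\dots,2^{nR_i}\}$, independent of $S^n$. The input $X_{i,k}$ is a function of $(W_i,Y^{k-1},S^n)$, and the decoder sees only $Y^n$. The capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing average error probability.

A channel is in *class $\Gamma$* if $X_1$ is determined by $(X_2,S,Y)$, or $X_2$ by $(X_1,S,Y)$. It is *deterministic* if $Y=\varphi(X_1,X_2,S)$. Define

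$$\mathcal P(a,b,c)=\{R_1\le a,\ R_2\le b,\ R_1+R_2\le c\},$$

$$\mathcal Q(a,b,c)=\Big\{\frac{R_1}{a}+\frac{R_2}{c}\le1,\ \ \frac{R_1}{c}+\frac{R_2}{b}\le1\Big\}.$$

Whenever a rate is divided by zero, that rate is required to be zero and the term is omitted.

**Definition 2.2 ([1]).** The region $\mathcal R$ is the union of the pentagons $\mathcal P(a,b,c)$ with

$$a=I(X_1;Y|X_2,U,S),\quad b=I(X_2;Y|X_1,U,S),\quad c=I(V;Y)-I(V;S),\tag{2}$$

where $V=(V_1,V_2)$, over all laws

$$P_S(s)P(u|s)P(v_1,x_1|u,s)P(v_2,x_2|u,s)P(y|x_1,x_2,s).$$

The text of [1] also mentions a Markov chain $S\to U\to(X_1,V_1,X_2,V_2)\to Y$. All our counterexamples satisfy it, so they apply whether or not it is imposed.

## III. Main results

We first evaluate $\mathcal R$ for deterministic channels.

**Proposition 3.1.** *For a deterministic channel, $\mathcal R$ is the union of $\mathcal P(a,b,c)$ with*

$$a=H(Y|X_2,U,S),\quad b=H(Y|X_1,U,S),\quad c=H(Y|S),\tag{3}$$

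*over all laws $P_S(s)P(u|s)P(x_1|u,s)P(x_2|u,s)$.*

So the formula charges nothing for hiding the state from the receiver. The proof lets $U$ carry the key of the private simultaneous messages protocol of Feige, Kilian and Naor [13].

The inner bound is stated next.

**Theorem 3.2.** *For any channel, fix a law*

$$P_S(s)P(u|s)P(x_1|u,s)P(x_2|u,s)P(v|u,s,x_1,x_2)P(y|x_1,x_2,s).$$

*Define $a,b,c$ by (2), assume $c>0$, and put*

$$e_1=\min\{c,I(V;X_2|S)\},\qquad e_2=\min\{c,I(V;X_1|S)\}.$$

*Then $\mathcal C$ contains every pair satisfying*

$$R_1+R_2+\max\{e_1R_1/a,\ e_2R_2/b\}\le c.\tag{4}$$

Each user computes from its own message and the future states what *both* inputs should be. It then forwards the partner's part over the feedback link, or forwards the message if that is cheaper. The idea of using present actions to announce a partner's future actions comes from work on coordination [14], [15].

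**Corollary 3.3.** *For every channel, $\frac12\mathcal R\subseteq\mathcal C$. For a deterministic channel, $\mathcal Q(a,b,c)\subseteq\mathcal C$ for every triple in (3), and the sum capacity is at least $\frac23$ of the largest sum rate in $\mathcal R$.*

The outer bound captures a constraint missing from $\mathcal R$: the receiver must decode $W_2$ through the randomness that user 1 creates by sending new information.

**Theorem 3.4.** *For any channel, any $\mu\ge0$ and any $(R_1,R_2)\in\mathcal C$,*

$$\mu R_1+R_2\le\sup\big[\mu I(X_1;Y|X_2,V,S)+I(V;Y)-I(V;S)\big],$$

*where the supremum is over $P_S(s)P(v,x_1,x_2|s)P(y|x_1,x_2,s)$. The same holds with the users exchanged.*

The expression has the form of Steinberg's region for a degraded broadcast channel with an informed stronger receiver [16]. Comparison with a degraded channel is also the converse method of Maddah-Ali and Tse [17].

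To evaluate the bound for a deterministic channel, define for $f:\mathcal Y\to[0,\infty)$

$$Mf(s)=\max_{x_2}\sum_{y\in\varphi(\mathcal X_1,x_2,s)}f(y).$$

This is an analogue of the Kakeya maximal function [18]. The next lemma is an instance of the known duality between norm and entropy inequalities [19].

**Lemma 3.5.** *For a deterministic channel and $\mu\ge1$, suppose that $(\mathbb E[Mf(S)^\mu])^{1/\mu}\le\kappa\|f\|_\mu$ for all $f\ge0$, with $S\sim P_S$. Then, under any law $\tilde P$,*

$$\mu H(Y|X_2,S)\le H(Y)+D(\tilde P_S\|P_S)+\mu\log\kappa.\tag{5}$$

*Consequently $\mu R_1+R_2\le\log|\mathcal Y|+\mu\log\kappa$ on $\mathcal C$.*

We now give channels on which the bounds nearly meet. Take positive integers with $\max(a,b)\le c\le a+b$. Let $\mathcal X_1$ and $\mathcal X_2$ be the subspaces of $\mathbb F_2^c$ spanned by the first $a$ and the last $b$ coordinates. The *scrambled adder channel* is

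$$Y=S(X_1+X_2),\qquad S\text{ a uniformly random permutation of }\mathbb F_2^c.$$

It is deterministic and belongs to $\Gamma$.

**Theorem 3.6.** *For the scrambled adder channel, $\mathcal R=\mathcal P(a,b,c)$ and $\mathcal Q(a,b,c)\subseteq\mathcal C$. As $a,b,c\to\infty$ with fixed ratios, every pair in $\mathcal C$ satisfies*

$$R_1+\frac acR_2\le a+1+o(1),\qquad R_2+\frac bcR_1\le b+1+o(1).\tag{6}$$

*Hence the constants $\frac12$ and $\frac23$ in Corollary 3.3 cannot be increased, even for deterministic channels in $\Gamma$.*

For $a=b$ and $c=2a$, the rate $4a/3$ is attained without error in three channel uses. View the input pair as an element of $\mathbb F_2^a\times\mathbb F_2^a$, and let each message have $2a$ bits.

1. User 1 computes $(p_1,p_2)=S_2^{-1}(W_1)$, and user 2 computes $(q_1,q_2)=S_3^{-1}(W_2)$.
2. At time 1 they send $p_2$ and $q_1$. Each learns the other's symbol from $Y_1$ and $S_1$.
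3. At times 2 and 3 they send $(p_1,p_2)$ and $(q_1,q_2)$. The receiver sees $W_1$ and then $W_2$.

The factor $4/3$ and the shape of $\mathcal Q$ also arise for broadcast channels with delayed state information [17], [20], through a different coding scheme.

The quadrilateral agrees with the pentagon on the axes. For noisy channels even this fails. Let $d=a\ge2$, $\mathcal X_1=\mathbb F_2^a$ and $\mathcal X_2=(\mathbb F_2^a)^d$. Let $S=(\pi_1,\dots,\pi_d)$ consist of independent uniform permutations of $\mathbb F_2^a$, and set

$$Z=X_2+(\pi_1(X_1),\dots,\pi_d(X_1)),\qquad Y=(J,Z(J)).\tag{7}$$

Here $Z(j)$ is the $j$th component of $Z$, and the channel noise $J$ is uniform on $\{1,\dots,d\}$.

**Theorem 3.7.** *The channel (7) is in $\Gamma$ and has $(a,0)\in\mathcal R$, while*

$$\{2R_1+R_2\le a\}\subseteq\mathcal C\subseteq\{2R_1+R_2\le a+\log a+3\}.$$

The gap in the proof of [1, Theorem 3.1] is that the codewords for $U$ are drawn conditionally on $s^n$ and then decoded by a receiver that does not know $s^n$. The natural repair pays for this dependence. Let $\mathcal R'$ be defined like $\mathcal R$, but with $V=(U,V_1,V_2)$ in (2). For a common state, each rate polygon in [10, Theorem 1] lies in $\mathcal R'$. The last theorem shows that $\mathcal R'$ is not the capacity region of class $\Gamma$ either.

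**Theorem 3.8.** *For the scrambled adder channel with $a=b$ and $c=2a$, every pair in $\mathcal R'$ satisfies $R_1+R_2\le a+O(\log a)$.*

A single user attains rate $a$ in $\mathcal R'$, by taking $X_2$ constant and $V_1=Y$. So the repair gains asymptotically nothing over a single user, while the sum capacity is $4a/3+O(1)$.

## IV. The adder MAC with known interference

Let $A_1,A_2$ be non-empty subsets of a finite abelian group $G$, and consider

$$Y=X_1+X_2+S,\qquad X_i\in A_i.$$

Write $\mathcal C_0$ for the feedback capacity region when $S=0$. By [3], [4], it is the union of the pentagons

$$\mathcal P\big(H(X_1|U),\,H(X_2|U),\,H(X_1+X_2)\big)$$

over inputs that are independent given $U$.

Proposition 3.1 gives $\mathcal R=\mathcal C_0$ for every $P_S$. For one inclusion, take $(U,X_1,X_2)$ independent of $S$. For the other, absorb $S$ into $U$. Thus [1] predicts that interference is free, as it is in the Gaussian case.

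**Theorem 4.1.** *For all $G,A_1,A_2$ and $P_S$, we have $\frac23\mathcal C_0\subseteq\mathcal C$. No larger constant holds for all such channels, even for the sum capacity alone.*

### A. A coding scheme that retains two thirds

Recall that a deterministic single-user channel with non-causal state has capacity $\max H(Y|S)$ [6]. Take $(R_1,R_2)\in\mathcal C_0$, and assume by symmetry that $R_1\le R_2$. Then

$$R_i\le\log|A_i|,\qquad 2R_1\le\log|A_1+A_2|.$$

Shrink the rates by a factor arbitrarily close to one.

**First phase ($n$ uses).** User 1 maps its message injectively into $A_1^n$. User 2 uses a Gel'fand–Pinsker code for the channel $x_2\mapsto x_2+s$, whose capacity is $\log|A_2|$. Through feedback, user 2 learns $W_1$.

**Second phase ($\lceil n/2\rceil$ uses).** The users jointly send $W_1$ over the channel $(x_1,x_2)\mapsto x_1+x_2+s$, whose capacity is $\log|A_1+A_2|$.

The receiver decodes $W_1$, subtracts $X_1^n$ from the first phase, and decodes $W_2$. Hence $\frac23(R_1,R_2)\in\mathcal C$.

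### B. A channel that loses one third

As in Cohen and Zamir [9], we use a set with distinct differences. Here it is an input alphabet, whereas in [9] it supports the noise. For an odd prime $q$, let $G=\mathbb F_q^2$, let $S$ be uniform, and put

$$A_1=A_2=A=\{(x,x^2):x\in\mathbb F_q\}.$$

A sum of two points of $A$ determines them up to order. Independent uniform inputs therefore show that $\mathcal C_0$ has sum rate at least $2\log q-1$.

Let $\Lambda f(t)=\sum_{x\in A}f(t+x)$. A difference of two points of $A$ equals zero in $q$ ways. It equals each vector with non-zero first coordinate in exactly one way, and takes no other value. Hence, if $\sum_yg(y)=0$,

$$\|\Lambda g\|_2^2=q\|g\|_2^2-\sum_{y_1}\Big(\sum_{y_2}g(y_1,y_2)\Big)^2\le q\|g\|_2^2.$$

Write $f=\bar f+g$, where $\bar f$ is the average of $f$. Then

$$Mf(s)\le q\bar f+\max_{x\in A}|\Lambda g(s+x)|,$$

$$\mathbb E\max_{x\in A}|\Lambda g(S+x)|^2\le q\cdot q^{-2}\|\Lambda g\|_2^2\le\|g\|_2^2.$$

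Since $\|f\|_2^2=(q\bar f)^2+\|g\|_2^2$, Lemma 3.5 applies with $\mu=2$ and $\kappa=\sqrt2$. It gives $2R_1+R_2\le2\log q+1$. Adding the symmetric inequality,

$$R_1+R_2\le\tfrac43\log q+\tfrac23.$$

Letting $q\to\infty$ completes the proof of Theorem 4.1. ∎

*Remark 4.1.* Neither user loses anything when sending alone, and the two lose nothing when sending a common message. The loss arises only because the messages are held separately.

### C. The binary-input example

The following channel is offered in [1] as an application of the capacity theorem for $\Gamma$.

**Theorem 4.2.** *Let $Y=X_1+X_2+S \bmod 3$, with $X_1,X_2,S\in\{0,1\}$ and $S$ uniform. Then $(1,\frac12)\in\mathcal R$, but $(1,R_2)\in\mathcal C$ implies $R_2\le\log\frac54<0.322$.*

*Proof.* Independent uniform inputs give $(a,b,c)=(1,1,\frac32)$ in (3), which proves the first claim.

Let $\omega=(\frac15,\frac25,\frac25)$. Use Theorem 3.4, identity (1) and the bound $I(V;Y)\le\sum_vP(v)D(P_{Y|V=v}\|\omega)$. For every $\mu\ge0$ they give

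$$R_2\le\max_{\tilde P}\big[\mu(H(X_1|X_2,S)-1)+\Phi(\tilde P)\big],$$

where, with $p=\tilde P(S=0)$,

$$\Phi(\tilde P)=D(\tilde P_Y\|\omega)-D(\tilde P_S\|P_S)=\log\tfrac54+\tilde P(Y=0)-H(Y)+h(p).$$

Let $\mu\to\infty$. By compactness and continuity, it suffices to bound $\Phi$ when $X_1$ is uniform and independent of $(X_2,S)$. For fixed $p$, the function $\Phi$ is convex in $\tilde P(x_2|s)$. We may therefore take $X_2$ to be a function of $S$.

If $X_2=1-S$, then $Y$ is uniform on $\{1,2\}$, and $\Phi=\log\frac54-1+h(p)$.

For the other three functions, $X_2+S$ takes two distinct values with probabilities $p$ and $1-p$. Then $\tilde P_Y$ is a permutation of $(\frac12,\frac p2,\frac{1-p}2)$, so $H(Y)=1+\frac12h(p)$. This gives $\Phi\le\log\frac54-\frac12+\frac12h(p)$.

In both cases $\Phi\le\log\frac54$. ∎

## V. Proofs

### A. Proof of Proposition 3.1

For a deterministic channel, the values of $a$ and $b$ in (2) and (3) agree. Also $I(V;Y)-I(V;S)\le I(V;Y|S)\le H(Y|S)$. This gives one inclusion.

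For the other, fix a law as in (3), and identify $\mathcal X_2$ and $\mathcal Y$ with cyclic groups. Let $\tau$ be uniform on $\mathcal X_2$, and let $K_j$, $j\in\mathcal X_2$, be uniform on $\mathcal Y$. Take these independent of each other and of $(S,U,X_1,X_2)$. Append $S$, $\tau$ and all the $K_j$ to $U$, which changes neither $a$ nor $b$. Put

$$V_1=\big(\varphi(X_1,j-\tau,S)+K_j\big)_{j\in\mathcal X_2},\qquad V_2=(X_2+\tau,\ K_{X_2+\tau}).$$

This law has the form required in Definition 2.2.

Entry $X_2+\tau$ of $V_1$ equals $Y+K_{X_2+\tau}$. So $(V_1,V_2)$ is in one-to-one correspondence with $(V_1,X_2+\tau,Y)$. The pair $(V_1,X_2+\tau)$ is uniform and independent of $(S,X_1,X_2)$. Hence $c=H(Y)-I(Y;S)=H(Y|S)$. ∎

### B. Proof of Theorem 3.2 and Corollary 3.3

The code has an exchange block of length $n_0$, followed by delivery blocks of lengths $n_1$ and $n_2$. Fix a small $\delta>0$. We describe the delivery blocks first, since they determine what must be exchanged.

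**Delivery for user 1.** Let $\mathbf s$ be the state sequence of this block, which both users know from the start. Draw a Gel'fand–Pinsker codebook i.i.d. from $P(v)$, with $2^{n_1(c-2\delta)}$ bins of $2^{n_1(I(V;S)+\delta)}$ words each. For each $\mathbf s$, also draw a list of $2^{n_1(I(V;X_2|S)+\delta)}$ input sequences from $\prod_kP(x_{2,k}|s_k)$.

Before transmission starts, user 1 finds a word $\mathbf v$ in its message bin that is jointly typical with $\mathbf s$. It then finds a listed sequence $\mathbf x_2$ that is jointly typical with $(\mathbf v,\mathbf s)$. By the covering lemma, both searches succeed with probability tending to one. The index of $\mathbf x_2$ is passed to user 2 in the exchange block.

In the delivery block, user 2 sends $\mathbf x_2$, and user 1 draws its input memorylessly from $P(x_1|v,x_2,s)$. By the conditional typicality lemma, the output is jointly typical with $\mathbf v$ with high probability. Words in other bins are independent of the output, and the codebook has total rate $I(V;Y)-\delta$. By the packing lemma, the receiver finds the correct bin with high probability.

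If $c<I(V;X_2|S)$, user 1 passes its message instead, and user 2 repeats the two searches itself. In either case at most $n_1(e_1+\delta)$ bits are passed. Delivery for user 2 is symmetric.

**Exchange.** By the functional representation lemma, write $U=u(S,T_0)$ and $X_i=x_i(U,S,T_i)$, with $S,T_0,T_1,T_2$ independent. This defines a memoryless two-way channel between the transmitters. Its inputs are $T_1,T_2$, its common output is $(Y,S)$, and $T_0$ is a time-sharing variable.

By Shannon's inner bound [21], random codes simultaneously achieve all rates below

$$I(T_1;Y,S|T_2,T_0)=a,\qquad I(T_2;Y,S|T_1,T_0)=b.$$

The indices being passed are independent of the states and noise of this block. Their joint law is irrelevant, since the error probability averaged over codebooks is the same for every index pair.

**Rates.** As $\delta\to0$, messages of $nR_1$ and $nR_2$ bits require

$$\frac{n_i}{n}\to\frac{R_i}{c},\qquad \frac{n_0}{n}\to\frac1c\max\{e_1R_1/a,\ e_2R_2/b\}.$$

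Under (4), these fractions sum to at most one. Fixing a good realization of all the coding randomness gives a deterministic code. This proves the theorem.

**The corollary.** A pair in $\frac12\mathcal P(a,b,c)$ satisfies (4), because $e_i\le c$.

For a deterministic channel take $V=Y$. Then $c=H(Y|S)$ and

$$e_1\le I(Y;X_2|S)=c-H(Y|X_2,S)\le c-a.$$

Likewise $e_2\le c-b$. So every pair in $\mathcal Q(a,b,c)$ satisfies (4).

Finally, let $(x,y)\ne(0,0)$ lie in $\mathcal P(a,b,c)$. Then $\mathcal Q(a,b,c)$ contains $\mathcal Q(x,y,x+y)$, which contains the point

$$\frac{x+y}{x^2+xy+y^2}\,(x^2,y^2).$$

Its coordinates sum to at least $\frac23(x+y)$, since $2xy\le x^2+y^2$. ∎

### C. Proof of Theorem 3.4 and Lemma 3.5

Consider codes with vanishing error probability, and put $V_k=(W_2,Y^{k-1},S_{k+1}^n)$. The state $S_k$ is independent of $(W_2,S_{k+1}^n)$. So the Csiszár sum identity gives

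$$\sum_kI(S_{k+1}^n;Y_k|W_2,Y^{k-1})=\sum_kI(Y^{k-1};S_k|W_2,S_{k+1}^n)=\sum_kI(V_k;S_k).$$

Therefore

$$H(Y^n|W_2)=\sum_k\big[H(Y_k|V_k)+I(V_k;S_k)\big].\tag{8}$$

By Fano's inequality and (8),

$$nR_2-o(n)\le H(Y^n)-H(Y^n|W_2)\le\sum_k\big[I(V_k;Y_k)-I(V_k;S_k)\big].$$

The input $X_{2,k}$ is a function of $(W_2,S^n,Y^{k-1})$, and the channel is memoryless. Hence

$$\begin{aligned}nR_1-o(n)&\le I(W_1;Y^n|W_2,S^n)\\&=\sum_k\big[H(Y_k|W_2,S^n,Y^{k-1})-H(Y_k|X_{1,k},X_{2,k},S_k)\big]\\&\le\sum_kI(X_{1,k};Y_k|X_{2,k},V_k,S_k).\end{aligned}\tag{9}$$

Each time $k$ gives a law of the form allowed in the theorem. Adding $\mu$ times (9) to the bound on $nR_2$ proves Theorem 3.4.

For the lemma, take $f=\tilde P_Y^{1/\mu}$, so that $\|f\|_\mu=1$. Jensen's inequality, conditionally on $(X_2,S)$, gives

$$H(Y|X_2,S)-\frac{H(Y)}{\mu}=\tilde{\mathbb E}\log\frac{f(Y)}{\tilde P(Y|X_2,S)}\le\tilde{\mathbb E}\log Mf(S).$$

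A second application gives

$$\mu\,\tilde{\mathbb E}\log Mf(S)-D(\tilde P_S\|P_S)=\tilde{\mathbb E}\log\frac{P_S(S)\,Mf(S)^\mu}{\tilde P_S(S)}\le\mu\log\kappa.$$

Together these prove (5). Now apply (5) conditionally on each value of $V$, and average using (1). The expression in Theorem 3.4 is then at most $H(Y)+\mu\log\kappa$. ∎

### D. Proof of Theorem 3.6

Independent uniform inputs attain the triple $(a,b,c)$ in (3), and the alphabet sizes allow no larger entries. So $\mathcal R=\mathcal P(a,b,c)$, and Corollary 3.3 gives $\mathcal Q(a,b,c)\subseteq\mathcal C$.

For (6), by symmetry it suffices to verify the hypothesis of Lemma 3.5 with $\mu=c/a$ and $\kappa=2+o(1)$. If $a=c$, then $Mf\le\|f\|_1$ and we are done.

Assume $a<c$ and $\|f\|_\mu=1$. The images under $S$ of the cosets of $\mathcal X_1$ form a uniformly random partition of $\mathcal Y$ into blocks of size $2^a$. The quantity $Mf(S)$ is the largest sum of $f$ over a block. Write $f=f_0+f_1$, where $f_1$ keeps the values exceeding $c^{-4}$.

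**Large values.** The support of $f_1$ has at most $L=c^{4\mu}$ points, each with value at most 1. Two given points share a block with probability at most $2^{a-c}$. If no two support points share a block, then $Mf_1\le1$. In all cases $Mf_1\le L$. Thus

$$\mathbb E[Mf_1(S)^\mu]\le1+L^{\mu+2}\,2^{a-c}=1+o(1).$$

**Small values.** Let $B$ be the sum of $f_0$ over the image of one coset. By the power mean inequality, $\mathbb EB\le2^a2^{-c/\mu}=1$.

Put $\theta=c^2$. For $0\le x\le c^{-4}$ we have $e^{\theta x}\le1+(\theta+1)x$. A convex function of a sample sum has no larger expectation under sampling without replacement than with replacement [22, Theorem 4]. Therefore

$$\mathbb Ee^{\theta B}\le\big(1+(\theta+1)2^{-a}\big)^{2^a}\le e^{\theta+1}.$$

Markov's inequality and a union bound over at most $2^c$ blocks give

$$\Pr\Big[Mf_0(S)>1+\frac{c+1+x}{c^2}\Big]\le e^{-x},\qquad x\ge0.$$

Hence $(\mathbb E[Mf_0(S)^\mu])^{1/\mu}\le1+O(1/c)$.

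Both estimates are uniform in $f$. Since $Mf\le Mf_0+Mf_1$, Minkowski's inequality gives $\kappa=2+o(1)$. This proves (6).

**Sharpness.** Let $c=a+b$, so that $(a,b)\in\mathcal R$. If $\lambda(a,b)\in\mathcal C$, then (6) gives

$$\lambda\le\frac{a+b}{a+2b}+o(1).$$

This is arbitrarily close to $\frac12$ when $b/a$ is large. When $a=b$, adding the inequalities in (6) gives $R_1+R_2\le\frac43(a+1)+o(1)$, whereas $\mathcal R$ has sum rate $2a$. ∎

### E. Proof of Theorem 3.7

This proof and the next use the following observation. Suppose that, for each fixed $\xi$, the variable $F(S,\xi)$ is uniform under $P_S$ on a set of size at least $2^{g(\xi)}$. Then, under any joint law $\tilde P$ of $(S,\Xi)$,

$$H(F(S,\Xi)|\Xi)\ge\tilde{\mathbb E}g(\Xi)-D(\tilde P_S\|P_S)-I(\Xi;S).\tag{10}$$

Indeed, data processing for divergence gives $H(F|\Xi=\xi)\ge g(\xi)-D(\tilde P_{S|\Xi=\xi}\|P_S)$, and (10) is the average over $\xi$.

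**The claimed point and the inner bound.** The channel is in $\Gamma$ because $\pi_J$ is invertible. With independent uniform inputs, $Z$ is uniform and independent of $(X_1,S)$. Taking $V=Z$ and constant $U$ makes all three quantities in (2) equal to $a$, with $e_1\le a$ and $e_2=0$. Theorem 3.2 now gives the inner bound.

Next let $K$ be an independent uniform element of $\mathcal X_2$. Take

$$U=(S,K),\qquad V_1=(\pi_j(X_1))_j+K,\qquad V_2=X_2-K.$$

Then $(V_1,V_2)$ is equivalent to $(V_1,Z)$, and $V_1$ is independent of $(S,Z,J)$. The quantities in (2) again all equal $a$, so $(a,0)\in\mathcal R$.

**A one-letter inequality.** We claim that, under any law $\tilde P$,

$$d\,H(X_1|X_2,S)\le H(Z)+D(\tilde P_S\|P_S)+d(\log a+2).\tag{11}$$

Write $r=H(X_1|X_2,S)$ and $\Delta=D(\tilde P_S\|P_S)$. Take $m=a$ copies $X^{(1)},\dots,X^{(m)}$ of $X_1$, independent given $(X_2,S)$. Let $\Xi$ consist of these copies and $X_2$, and let $\nu$ be the number of distinct values among the copies.

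The copies are specified by their pattern of coincidences and their distinct values. Their joint entropy is therefore at most

$$\beta=a\,\tilde{\mathbb E}\nu+m\log m.$$

Their entropy given $(X_2,S)$ is $mr$. Hence $\beta\ge mr$ and $I(\Xi;S)\le da+\beta-mr$.

For fixed $\xi$, the corresponding $m$-tuple of values of $Z$ is uniform under $P_S$ on a set of size

$$\big[2^a(2^a-1)\cdots(2^a-\nu+1)\big]^d\ge2^{(a-1)d\nu}.$$

By (10), together with $\nu\le m=a$,

$$\begin{aligned}mH(Z)&\ge(a-1)d\,\tilde{\mathbb E}\nu-\Delta-da-\beta+mr\\&\ge(d-1)\beta+mr-\Delta-dm(\log a+2).\end{aligned}$$

Use $\beta\ge mr$ and divide by $m$ to obtain (11).

**The converse.** The noise $J^n$ is independent of the messages and states, and $(Z^k,J^n)$ determines $Y^k$. The derivations of (8) and (9) therefore apply with $Z$ in place of $Y$ and $(W_2,J^n)$ in place of $W_2$. Combining them with (11), applied conditionally on each $V_k$, gives

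$$H(Z^n|W_2,J^n)\ge dnR_1-dn(\log a+2)-o(n).\tag{12}$$

Let $W=(W_1,W_2)$. Since $J_k$ is independent of $(W,Y^{k-1},Z_k)$,

$$\begin{aligned}n(R_1+R_2)-o(n)&\le\sum_kI(W;Y_k|Y^{k-1})\\&\le na-\frac1d\sum_k\sum_jH(Z_k(j)|W,Y^{k-1})\\&\le na-\frac1dH(Z^n|W,J^n).\end{aligned}$$

In particular $R_1\le a$. Also $H(Z^n|W,J^n)\ge H(Z^n|W_2,J^n)-nR_1$. With (12), this gives

$$(2-1/d)R_1+R_2\le a+\log a+2.$$

Since $R_1/d\le1$, the theorem follows. ∎

### F. Proof of Theorem 3.8

Let $a\ge2$, and fix a law as in Definition 2.2. With $V=(U,V_1,V_2)$, put

$$r_i=H(X_i|U,S),\qquad \rho=I(V;Y)-I(V;S).$$

The corresponding rates satisfy $2(R_1+R_2)\le r_1+r_2+\rho$. It suffices to bound the right side by $2a+O(\log a)$.

**Separating likely inputs.** Given $(U,S)$, at most $a^3$ values of $X_i$ have conditional probability at least $a^{-3}$. Let $T_i\ge1$ be the position of $X_i$ in this list, and let $T_i=0$ if it is not listed.

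Append $(T_1,T_2)$ to $U$. Since $T_i$ is a function of $(X_i,U,S)$, this preserves conditional independence. It lowers each of $r_1,r_2,\rho$ by at most $2\log(a^3+1)$.

From now on $U$ denotes the enlarged variable. When $T_i\ne0$, the input $X_i$ is a function of $(U,S)$. If $X_i'$ is an independent copy of $X_i$ given $(U,S)$, then

$$\Pr[T_i=0,\ X_i=X_i']\le a^{-3}.\tag{13}$$

To see this, condition on the original $(U,S)$. The probability is then $\sum_xp(x)^2/\sum_xp(x)$, with both sums over the unlisted values.

Now condition on $U=u$, and mark conditional quantities with the subscript $u$. Put

$$r_{i,u}=H_u(X_i|S),\qquad \eta_u=H_u(Y|V_1,V_2),$$

$$\Delta_u=D(P_{S|U=u}\|P_S),\qquad \sigma_u=\Delta_u+I_u(V_1,V_2;S).$$

**Case 1: some $T_i\ne0$.** Say $T_2\ne0$. Then $r_{2,u}=0$ and $H_u(Y|S)=r_{1,u}$. By Section V-D, inequality (5) holds with $\mu=2$ and bounded $\kappa$. Applying it conditionally on $V_2$ gives

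$$2r_{1,u}\le H_u(Y|V_2)+\Delta_u+I_u(V_2;S)+O(1).$$

Moreover,

$$H_u(Y|V_2)-\eta_u=I_u(V_1;Y|V_2)\le I_u(V_1;S|V_2)+r_{1,u}.$$

Together these give

$$r_{1,u}+r_{2,u}\le\eta_u+\sigma_u+O(1).\tag{14}$$

**Case 2: $T_1=T_2=0$.** Let $\Xi$ consist of $m=a$ copies of $(V_1,X_1)$ and $m$ copies of $(V_2,X_2)$, all independent given $S$. This conditional independence gives

$$\Delta_u+I_u(\Xi;S)\le\Delta_u+m\big[I_u(V_1;S)+I_u(V_2;S)+2a\big]\le2m(\sigma_u+a).$$

Pair each copy of $X_1$ with each copy of $X_2$, and let $F$ be the array of the $m^2$ resulting outputs. Each pairing has the original law, so $H_u(F|\Xi)\le m^2\eta_u$.

Let $p_u$ be the probability that two copies of the same user's input coincide. When none coincide, the $m^2$ input pairs are distinct. Since $m^2\le2^{2a-1}$, the array is then uniform under $P_S$ on at least $2^{(2a-1)m^2}$ values. By (10),

$$m^2\eta_u\ge m^2(2a-1)(1-p_u)-2m(\sigma_u+a).$$

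Since $m=a\ge2$, this yields

$$r_{1,u}+r_{2,u}\le2a\le\eta_u+\sigma_u+3+2ap_u.\tag{15}$$

**Averaging.** By (13) and a union bound, the sum of $P(u)p_u$ over Case 2 is at most $2\binom m2a^{-3}\le1/a$. Averaging (14) and (15) over $u$ therefore gives

$$r_1+r_2\le H(Y|V)+I(V;S)+O(1)\le2a-\rho+O(1).$$

Restoring the $O(\log a)$ lost in enlarging $U$ completes the proof. ∎

## VI. Conclusions

The extension of Willems' theorem to non-causal state information proposed in [1] does not hold. The largest fraction of the proposed region that is achievable for all channels is exactly one half. The corresponding fraction is two thirds for the sum rate of deterministic channels, and for the whole region of noiseless group adder channels with additive interference.

On scrambled adder channels, sending the partner's future inputs is asymptotically optimal to within one bit per user. In the symmetric case with $c=2a$, it also beats the natural repair of the formula. The capacity region of a general channel in class $\Gamma$ remains open.
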